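# Confidence sets for jackknife model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to measure the error of the jackknife model averaging (JMA) estimator when the models are misspecified and the errors are independent and heteroskedastic. The candidates need not be nested, but must include an encompassing regression with $K\to\infty$ regressors, whose projection coefficients are the target. We impose conditions on moments, leverage, the number of models and the approximation error of that regression. We show that the jackknife-weighted average of the models' robust variances bounds the total squared error of JMA, bias included, up to an asymptotically normal term of order $\sqrt K$ and a vanishing multiple of the within-model and between-model variances. This gives confidence ellipsoids that are asymptotically valid uniformly in the coefficients. With AIC or BIC weights their coverage can tend to zero. For nested regressions, under a stronger leverage condition and a mild bound on the signal, the averaged variance is ratio-consistent for the squared error whenever the optimal risk dominates $\sqrt K$. It then yields intervals whose width has the order of the optimal root mean squared error and whose coverage holds on average across points.

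## 1. Introduction

Model averaging lowers mean squared error by accepting bias in exchange for variance. Hansen and Racine (2012) showed that leave-one-out cross-validation makes this exchange optimally under heteroskedasticity of unknown form, and they closed by asking how to construct confidence intervals for the resulting JMA estimator. Estimation theory has advanced considerably since then; see Peng (2025, 2026) and Cui and Yang (2026). Inference is harder, because the bias of an optimally weighted estimator is typically as large as its standard deviation.

Distribution theory for averaging estimators has mostly treated a fixed set of models that are locally misspecified (Hjort and Claeskens, 2003; Liu, 2015) or include the truth (Zhang and Liu, 2019). Applied researchers often use a simpler device, due to Buckland et al. (1997) and Burnham and Anderson (2004). They report the weighted average of the models' variances plus the weighted dispersion of the models' estimates. Hjort and Claeskens (2003) showed that intervals of this type do not in general have their nominal coverage.

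In this paper we show that this device, summed over observations, is justified when the weights are chosen by the jackknife and the candidates include a large encompassing regression. The reason is a first-order condition. At the jackknife solution, shifting a little weight to the encompassing model cannot improve the criterion. Up to sampling error, this statement is the inequality

$$\text{squared bias}+\text{variance}\ \le\ \text{weighted average of the models' variances}.$$

Averaging the variances overstates the variance of the average, and at the optimal weights the overstatement covers the squared bias. The argument allows non-nested models and penalized estimators, and uses neither sample splitting nor smoothness of the coefficients. Model selection has no such first-order condition, and the inequality can fail for it and for AIC or BIC weights.

For nested regressions, under stronger conditions on leverage and signal size, the inequality is an asymptotic equality whenever the optimal risk dominates $\sqrt K$, where $K$ is the largest dimension. Below that level the bias cannot be estimated consistently. We show that the averaged variance still does not understate the order of the error, provided the model dimensions have no large gaps. Under a further condition that includes homoskedasticity, we find its exact worst-case coverage.

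The closest earlier ideas come from nonparametric statistics. Wahba (1983) argued that the average posterior variance of a well-tuned spline approximates its mean squared error, and Nychka (1988) explained the resulting average coverage. Equality of risk and posterior variance is familiar in empirical Bayes analysis (Morris, 1983). For nested homoskedastic models with infeasible weights, our equality can be read from the risk formula of Peng (2023). Confidence balls built on risk estimates go back to Stein (1981) and Li (1989). Beran and Dümbgen (1998), Baraud (2004) and Cai and Low (2006) developed them for homoskedastic errors, and Robins and van der Vaart (2006) used sample splitting. Our expansion belongs to this tradition. To our knowledge, the general inequality and its consequences for estimated weights are new.

Three limitations should be kept in mind. The results are asymptotic in $K$ and assume independent errors. They concern the conditional mean itself only when the encompassing model approximates it well, and otherwise concern its projection. Finally, coverage is joint or on average, and we make no claim for a single prespecified coefficient or point.

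Section 2 introduces the estimators and the inequality for infeasible weights, and Section 3 defines the confidence set. Section 4 gives the general theory and Section 5 the theory for nested regressions. Section 6 constructs intervals, and Section 7 concludes. All proofs are in the Appendix.

## 2. Averaging estimators

We condition on the regressors throughout. Let $y=\mu+e\in\mathbb R^n$, where the $e_i$ are independent with mean zero, and let $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ be their covariance matrix. Every object may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The candidates are $\hat\mu^m=P_my$ for $m=1,\dots,M$. The last is least squares on an $n\times K$ matrix $X$ of full column rank, so $P_M=P=X(X'X)^{-1}X'$. The other $P_m$ are nonrandom symmetric matrices with

$$0\le P_m\le P$$

in the positive semidefinite order. This covers least squares on any subset or linear combinations of the columns of $X$, as well as ridge regression and penalized splines in those columns. If no candidate encompasses the rest, the regression on all their regressors is added to the list.

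Set $\theta=P\mu=X\beta$, $u=\mu-\theta$ and $B=\|u\|^2$. No model is assumed correct, so $B$ may be positive. For $w$ in the unit simplex $\mathcal H$, let $P(w)=\sum_mw_mP_m$ and $\hat\mu(w)=P(w)y$. The same notation is used for the weighted average of any vectors indexed by $m$. Define

$$L(w)=\|\hat\mu(w)-\theta\|^2,\qquad R(w)=\mathbb EL(w),\qquad \xi=\min_{w\in\mathcal H}R(w)=R(w^*).$$

These quantities are not divided by $n$. The squared error for $\mu$ is $L(w)+B$, so both targets have the same optimal weights. We write $R_m$ for the risk of the $m$th candidate.

The within-model and between-model variances are

$$V(w)=\sum_mw_mV_m\ \ \text{with}\ \ V_m=\operatorname{tr}(P_m\Omega),\qquad S(w)=\sum_mw_m\|\hat\mu^m-\hat\mu(w)\|^2 .$$

For least squares, $V_m$ is the sum of the variances of the fitted values. For penalized estimators with homoskedastic errors, it is the sum of the usual posterior variances. The function $V(\cdot)$ does not involve $\mu$.

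**Proposition 1.** *Suppose that every $\sigma_i^2$ is positive and finite. Then $R(w^*)\le V(w^*)$ for every $\mu$, with equality if $w_M^*>0$. If the candidates are distinct nested least-squares fits in increasing order, then*

$$R(w^*)=V(w^*)=V_1+\mathbb ES(w^*).$$

In the nested case the within-model variance alone therefore equals the optimal risk. Adding the between-model variance roughly doubles it when the first model is small.

## 3. Jackknife weighting

Let $h_{ii}^m$ be the $i$th diagonal element of $P_m$. The jackknife residual vector $\tilde e^m$ has entries $(y_i-\hat\mu_i^m)/(1-h_{ii}^m)$. For least squares, with or without a fixed quadratic penalty, these are the leave-one-out prediction errors. Let $\hat w$ be any minimizer of

$$\mathrm{CV}(w)=\|\tilde e(w)\|^2$$

over the whole simplex, and define $\hat\beta$ by $\hat\mu(\hat w)=X\hat\beta$.

Half the derivative of $\mathrm{CV}$ at $w$ in the direction of model $l$ is $\Lambda_l(w)=(\tilde e^l-\tilde e(w))'\tilde e(w)$. Hence

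$$\Lambda_l(\hat w)\ge0\ \text{ for all } l,\qquad \Lambda_l(\hat w)=0\ \text{ if }\hat w_l>0. \tag{1}$$

Let $\hat e=(I-P)y$ and $\hat\Omega=\operatorname{diag}(\hat e_1^2,\dots,\hat e_n^2)$. Define

$$\hat V_m=\operatorname{tr}(P_m\hat\Omega),\qquad \hat V=\sum_m\hat w_m\hat V_m,\qquad \hat S=S(\hat w),\qquad \hat\tau=\sqrt2\,\|P\hat\Omega P\|_F .$$

For least squares, $\hat V_m$ sums the heteroskedasticity-robust variance estimates of the fitted values. Thus $\hat V+\hat S$ is the Burnham–Anderson variance summed over the sample.

Fix $\alpha\in(0,1/2)$ and an arbitrarily small $\delta>0$, and let $z_p$ be the $p$-quantile of the standard normal distribution function $\Phi$. Our confidence set is

$$\mathcal C=\{b:\|X(b-\hat\beta)\|^2\le\hat r^2\},\qquad \hat r^2=\hat V+\delta(\hat V+\hat S)+z_{1-\alpha}\hat\tau. \tag{2}$$

## 4. Asymptotic coverage

Let $h=\max_iP_{ii}$ and $\rho_m=R_m+V_m+\sqrt K$. For some integer $N\ge2$ we assume

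$$\inf_{n,i}\sigma_i^2>0, \tag{A.1}$$

$$\sup_{n,i}\mathbb Ee_i^{4N}<\infty, \tag{A.2}$$

$$K\to\infty,\qquad h\to0, \tag{A.3}$$

$$hB=o(\min_m\rho_m), \tag{A.4}$$

$$\sum_{m=1}^M\rho_m^{-N}\to0. \tag{A.5}$$

If the errors are uniformly sub-Gaussian, (A.5) may be replaced by the requirement that $\sum_m\exp(-\eta\rho_m)\to0$ for every $\eta>0$.

Set $U=e'Pe-\operatorname{tr}(P\Omega)$ and $\tau=\sqrt2\|P\Omega P\|_F$, which is of exact order $\sqrt K$.

**Theorem 1.** *If (A.1)–(A.5) hold, then*

$$L(\hat w)=\hat V-\Lambda_M(\hat w)-U+o_p(\hat V+\hat S+\sqrt K), \tag{3}$$

*where $U/\tau\to_dN(0,1)$. Moreover, $\liminf_n\Pr(\beta\in\mathcal C)\ge1-\alpha$. If in addition $B=o(\min_m\rho_m)$, then $\liminf_n\Pr(\|\hat\mu(\hat w)-\mu\|\le\hat r)\ge1-\alpha$.*

By (1), the term $\Lambda_M(\hat w)$ is nonnegative, so dropping it from (3) gives an upper bound on the squared error. Nothing is lost when the encompassing model receives positive weight, an event the user can observe.

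Conditions (A.1) and (A.2) and the requirement $h\to0$ are those of Hansen and Racine (2012). Condition (A.4) limits the misspecification of the encompassing model. In a balanced design, where $h=O(K/n)$, it holds if the mean squared approximation error $B/n$ is $o(K^{-1/2})$. The other models may have any bias.

Condition (A.5) is of the type used by Li (1987) and Andrews (1991) for model selection. The sum runs over models, and no grid of weights is needed. It holds if $M=o(K^{N/2})$, and its sub-Gaussian version holds if $\log M=o(\sqrt K)$. These sufficient conditions do not involve $\beta$. Since the theorem applies to every sequence, coverage is then uniform over $\beta\in\mathbb R^K$.

Theorem 1 does not require JMA to be asymptotically optimal. It also does not bound the size of $\mathcal C$, since $\hat S$ can be large when the biases of non-nested models cancel. Size is treated in Section 5.

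The choice of weights is essential, as two models suffice to show.

**Proposition 2.** *Let $P_1=0$, $P_2=P$, $e\sim N(0,I)$, $B=0$ and $\|\theta\|^2=\psi K$ for a fixed $\psi>0$. Assume (A.3). If any data-dependent weight $\gamma\in[0,1]$ is placed on the second model, then*

$$L-\hat V=K(1-\gamma)\{\psi-(1+\psi)\gamma\}+o_p(K).$$

*If $\psi<1$, the coverage of (2) tends to zero under selection by AIC, BIC or cross-validation, and under weights proportional to $\exp(-\mathrm{AIC}/2)$ or $\exp(-\mathrm{BIC}/2)$.*

The optimal weight here is $\psi/(1+\psi)$. It gives exactly the greatest shrinkage for which the averaged variance remains valid.

## 5. Nested regression

We now suppose that the candidates are nested least-squares fits with dimensions $k_1<\dots<k_M=K$. In place of (A.4) and (A.5) we assume

$$h^2K\to0,\qquad hB=o(\xi+\sqrt K),\qquad \log(2+\|\theta\|)=o(\sqrt K). \tag{A.6}$$

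In a balanced design the first requirement is $K=o(n^{2/3})$. The last holds if $\|\theta\|$ grows polynomially in $n$ and $K/\log^2n\to\infty$.

**Theorem 2.** *Suppose that the candidates are nested least-squares fits and that (A.1)–(A.3) and (A.6) hold. Then*

$$L(\hat w)=\xi+o_p(\xi+\sqrt K),\qquad \hat V=\xi+o_p(\xi)+O_p(\sqrt K),$$

*and $\|\hat\mu(\hat w)-\hat\mu(w^*)\|^2=o_p(\xi+\sqrt K)$. In particular,*

$$\frac{L(\hat w)}{\hat V}\to_p1\qquad\text{if }\ \xi/\sqrt K\to\infty .$$

*Whether or not $\xi/\sqrt K\to\infty$, the set (2) with $\hat S$ deleted has asymptotic coverage at least $1-\alpha$, and its squared radius is $(1+\delta)\xi+o_p(\xi)+O_p(\sqrt K)$.*

The corresponding ellipsoid around the encompassing estimator has squared radius of order $K$. Theorem 2 replaces this with the risk of the infeasible best average. Li (1989) showed that uniformly valid balls for a $K$-dimensional normal mean cannot avoid a term of order $\sqrt K$.

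For an example, take a balanced design with $k_m=m$, and let the coefficients on orthonormalized regressors decay like $j^{-a-1/2}$. If $K\asymp n^{1/2}$ and $1/2<a<3/2$, then $\xi\asymp n^{1/(2a+1)}$ dominates both $\sqrt K$ and $B\asymp nK^{-2a}$. Hence $\hat V$ is ratio-consistent for $\|\hat\mu(\hat w)-\mu\|^2$ without knowledge of $a$.

When $\xi=O(\sqrt K)$, one might expect $\hat V$ on its own to be badly overconfident. Szabó et al. (2015) exhibit signals for which empirical Bayes credible balls fail whatever constant is used to inflate them. This does not happen for JMA, because sampling noise places just enough weight on the large models to keep $\hat V$ of order $\sqrt K$. With $k_0=0$, consider the conditions

$$\max_m(k_m-k_{m-1})=o(K), \tag{A.7}$$

$$\max_m\|P_m\Omega(P-P_m)\|_F^2=o(K). \tag{A.8}$$

Condition (A.8) holds automatically under homoskedasticity.

**Theorem 3.** *Under the conditions of Theorem 2 and (A.7),*

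$$\lim_{c\to\infty}\limsup_n\Pr\{L(\hat w)>c\hat V\}=0 .$$

*If (A.8) also holds, then for every $c>1$,*

$$\limsup_n\Pr\{L(\hat w)>c\hat V\}\le p(c)=\max_{t\ge0}\{\Phi((c+1)t)-\Phi((c-1)t)\}. \tag{4}$$

*When $e\sim N(0,I)$ and $k_m=m$, the bound (4) is attained by some sequence of means.*

Numerically, $p(2)\approx0.24$ and $p(10)\approx0.048$. Theorem 3 places no condition on the decay, ordering or self-similarity of the coefficients.

## 6. Confidence intervals

For a prespecified linear combination of $\beta$ in a Gaussian regression, the argument of Pratt (1961) shows that a uniformly valid interval can improve on the expected length of the encompassing model's interval by at most a constant factor. Larger gains require a weaker notion of coverage. We use coverage on average across points, following Wahba (1983), Cai et al. (2014) and Armstrong et al. (2022).

First consider a new point $x_0\in\mathbb R^K$. Let $\mathrm{se}_m(x_0)$ be the robust standard error, computed from $\hat\Omega$, of the $m$th model's estimate of $x_0'\beta$. With $z=z_{1-\alpha/2}$, define

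$$I(x_0)=x_0'\hat\beta\pm z\Big\{\sum_m\hat w_m\,\mathrm{se}_m^2(x_0)\Big\}^{1/2}.$$

This interval has no explicit correction for bias or for estimation of the weights.

At the sample points the biases need not be normally distributed across $i$, so we adapt the worst-case critical values of Armstrong et al. (2022). Let $\hat s_i^2=(P(\hat w)\hat\Omega P(\hat w))_{ii}$ be the variance estimate that treats the weights as fixed. We estimate the total squared bias by

$$\hat b^2=\hat V-\sum_i\hat s_i^2=\operatorname{tr}\{(P(\hat w)-P(\hat w)^2)\hat\Omega\}\ge0 .$$

For $Z\sim N(0,1)$ set

$$F(\kappa;b,s)=\frac1n\sum_i\Pr(|b_i+s_iZ|>zs_i+\kappa).$$

Let $\hat\kappa$ be the smallest $\kappa\ge0$ such that $F(\kappa;b,\hat s)\le\alpha$ for all $b\in\mathbb R^n$ with $\|b\|\le\hat b$. Define

$$I_i=\hat\mu_i(\hat w)\pm\big\{z\hat s_i+\hat\kappa+\delta(\hat V/n)^{1/2}\big\}.$$

**Theorem 4.** *Suppose that the conditions of Theorem 2 hold and $\xi/\sqrt K\to\infty$.*

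*(a) Let $x_0\sim N(0,\Sigma)$ be independent of $y$, where $\|(X'X/n)^{-1/2}\Sigma(X'X/n)^{-1/2}-I\|\to0$. Then*

$$\Pr\{x_0'\beta\in I(x_0)\mid y\}\to_p1-\alpha .$$

*(b) With no further condition on the design,*

$$\liminf_n\frac1n\sum_i\Pr(\theta_i\in I_i)\ge1-\alpha,$$

*and the root mean squared length of the $I_i$ is $O_p(\sqrt{\xi/n})$. If $B=o(\xi)$, the same holds with $\mu_i$ in place of $\theta_i$.*

Part (a) covers a fresh draw of mean-zero Gaussian regressors. It also applies to any design on taking $\Sigma=X'X/n$, and then says that the interval covers a fraction $1-\alpha$ of all linear combinations of the coefficients. The intervals in both parts are shorter than those of the encompassing model by a factor of order $\sqrt{\xi/K}$.

## 7. Conclusion

The first-order condition that defines the jackknife weights also controls the bias of the resulting estimator. When the candidates include a suitable encompassing regression, this turns the averaged variance into a bound on total squared error and gives uniformly valid confidence sets. For nested regressions whose optimal risk dominates $\sqrt K$, the bound is asymptotically exact under our conditions.

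We have not studied finite-sample accuracy, dependent errors or nonlinear candidates. It would also be useful to know which non-nested families give sets as small as those of Theorem 2.

## Appendix. Mathematical proofs

The letter $C$ denotes constants that do not depend on $n$, $m$ or $w$, and $n$ is large enough that $h\le1/2$. We use four published results, in which $b$ and $A$ are nonrandom.

**(F1)** (Whittle, 1960, Theorem 2.) Under (A.2), for $1\le s\le N$,
$$\mathbb E|b'e|^{2s}\le C\|b\|^{2s},\qquad \mathbb E|e'Ae-\operatorname{tr}(A\Omega)|^{2s}\le C\|A\|_F^{2s}.$$

**(F2)** (Hoeffding's inequality; Rudelson and Vershynin, 2013.) For uniformly sub-Gaussian errors, $\Pr(|b'e|>t)\le2\exp\{-t^2/(C\|b\|^2)\}$ and
$$\Pr\{|e'Ae-\operatorname{tr}(A\Omega)|>t\}\le2\exp\{-C^{-1}\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$

**(F3)** (A case of de Jong, 1987, Theorem 5.2.) Under (A.1) and (A.2), if $A$ is symmetric with zero diagonal and $\|A\|/\|A\|_F\to0$, then $e'Ae$ divided by its standard deviation converges in law to $N(0,1)$.

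**(F4)** (Billingsley, 1968, Theorem 12.2.) If $Q_0=0$ and $\mathbb E(Q_j-Q_i)^4\le(t_j-t_i)^2$ for all $i<j$, where $0=t_0\le\dots\le t_J$, then $\Pr(\max_j|Q_j|>x)\le Ct_J^2/x^4$.

Write $v_m=\theta-P_m\mu$ and $a_m=\hat\mu^m-\theta=P_me-v_m$. Let $\Gamma_{lm}=\mathbb Ea_l'a_m$, so that $R(w)=w'\Gamma w$. Since $0\le P_m\le P$, we have $P_m=PP_m$, $P_mu=0$, $v_m'u=0$ and $h_{ii}^m\le h$.

For nested projections, put $U_m=e'P_me-V_m$ and $\zeta_m=v_m'e$. If $m\le l$, then $P_mv_l=0$, $P_lv_m=v_m-v_l$ and $v_m'v_l=\|v_l\|^2$. Therefore

$$\Gamma_{lm}=\|v_{l\vee m}\|^2+V_{l\wedge m},\qquad a_l'a_m-\Gamma_{lm}=U_{l\wedge m}-\zeta_{l\wedge m}+\zeta_{l\vee m}. \tag{5}$$

**Proof of Proposition 1.** The first-order conditions are $(\Gamma w^*)_l\ge R(w^*)$, with equality if $w_l^*>0$. Since $a_M=Pe$, we have $\Gamma_{Mm}=V_m$. Taking $l=M$ proves the first claim.

In the nested case, let $l$ be the largest index with $w_l^*>0$. Then (5) gives $R(w^*)=\|v_l\|^2+V(w^*)\ge V(w^*)$, so equality holds.

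Now let $l$ be the smallest such index. Then $R(w^*)=\sum_mw_m^*\|v_m\|^2+V_l$. The first-order condition for model 1 gives $V_1\ge V_l$, so $l=1$. Finally, $\mathbb ES(w^*)=\sum_mw_m^*R_m-R(w^*)=V(w^*)-V_1$. □

**Lemma 1.** *Assume (A.2), and let $\rho_m$ be any positive numbers satisfying either version of (A.5). If $\|b_m\|^2+\|A_m\|_F^2\le C\rho_m$ and $\|A_m\|\le C$, then*

$$\max_m|b_m'e+e'A_me-\operatorname{tr}(A_m\Omega)|/\rho_m\to_p0 .$$

**Proof.** For $0<\eta\le1$, the probability that the $m$th ratio exceeds $\eta$ is at most $C\eta^{-2N}\rho_m^{-N}$ by (F1). In the sub-Gaussian case it is at most $4\exp(-\eta^2\rho_m/C)$ by (F2). Sum over $m$. □

**Lemma 2.** *Assume (A.1)–(A.3). If $t_n\ge\sqrt K$ and $hB=o(t_n)$, then $\|P(\hat\Omega-\Omega)P\|_F=o_p(t_n)$. In particular, $\hat\tau=\tau+o_p(t_n)$.*

**Proof.** The seminorm $|x|_P=\|P\operatorname{diag}(x)P\|_F=(\sum_{i,j}P_{ij}^2x_ix_j)^{1/2}$ satisfies $|x|_P\le|\bar x|_P$ whenever $|x_i|\le\bar x_i$ for all $i$. Let $f=Pe$, and take squares of vectors entrywise. Since $\sum_{i,j}P_{ij}^2=K$, $|P_{ij}|\le h$ and $\mathbb Ef_i^4\le Ch^2$,

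$$|\sigma^2|_P\le C\sqrt K,\quad \mathbb E|e^2-\sigma^2|_P^2\le ChK,\quad |u^2|_P\le hB,\quad \mathbb E|f^2|_P^2\le Ch^2K .$$

Because $\hat e=e+u-f$, for every $\eta>0$ we have $|\hat e_i^2-e_i^2|\le\eta e_i^2+2(1+\eta^{-1})(u_i^2+f_i^2)$. Hence $|\hat e^2-\sigma^2|_P\le C\eta\sqrt K+o_p(t_n)$, and $\eta$ is arbitrary. □

**Proof of Theorem 1.** Let $k_m=\operatorname{tr}P_m\le CV_m$ and $G_m=\operatorname{diag}\{h_{ii}^m/(1-h_{ii}^m)\}$. Then

$$\|G_m\|\le2h,\qquad \operatorname{tr}G_m\le2k_m,\qquad \|G_m\|_F^2\le4hk_m,\qquad \|P_m\|_F^2\le k_m .$$

Put $\varepsilon=u+e$, $r_m=G_m(I-P_m)y$ and $\tilde a_m=a_m-r_m$. Then $\tilde e^m=\varepsilon-\tilde a_m$, so

$$\Lambda_l(w)=\tilde a(w)'\varepsilon-\|\tilde a(w)\|^2-\tilde a_l'\varepsilon+\tilde a_l'\tilde a(w). \tag{6}$$

Also $\tilde a_m=\tilde P_me-\tilde v_m$, where

$$\tilde P_m=P_m-G_m(I-P_m),\qquad \tilde v_m=v_m+G_m(u+v_m).$$

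The matrix $\tilde P_m$ has zero diagonal and $\|\tilde P_m\|\le2$. By (A.4), $\|\tilde P_m\|_F^2+\|\tilde v_m\|^2\le C\rho_m$.

We claim that the following hold with errors $o_p(\rho_m)$, uniformly in $m$:

$$\|a_m\|^2\approx R_m,\quad \hat V_m\approx V_m,\quad \|r_m\|^2\approx0,\quad \tilde a_m'\varepsilon\approx0,\quad \tilde a_M'\tilde a_m\approx V_m. \tag{7}$$

Each left side is a quadratic polynomial in $e$. For the fourth, the expansion is

$$\tilde a_m'\varepsilon=e'\tilde P_me-v_m'e-u'G_m(u+v_m)-e'\{G_m(u+v_m)+(I-P_m)G_mu\}. \tag{8}$$

In all five polynomials, $u$ enters the linear coefficient only after multiplication by a diagonal matrix of norm at most $2h$. The preceding bounds therefore show that Lemma 1 applies, and it remains to check the means.

- The first mean is $R_m$.
- Since $\mathbb E\hat e_i^2=\sigma_i^2+u_i^2+O(h)$, the second is $V_m+O(hB+hk_m)$.
- The third is at most $C(h^2B+h^2\|v_m\|^2+hk_m)$.
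- By (8), the fourth is $O(hB+h\|v_m\|^2)$.
- The fifth is $\tilde v_M'\tilde v_m+\operatorname{tr}(\tilde P_M'\tilde P_m\Omega)$, where $|\tilde v_M'\tilde v_m|\le Ch\sqrt{B\rho_m}$.

For the trace in the fifth mean, note that $\|\tilde P_M-P\|\le2h$ and that the nuclear norm of $\tilde P_m$ is at most $3k_m$. Thus

$$\operatorname{tr}(\tilde P_M'\tilde P_m\Omega)=V_m-\operatorname{tr}(PG_m\Omega)+\operatorname{tr}(PG_mP_m\Omega)+O(hk_m)=V_m+O(hk_m),$$

where the last step uses that $G_m\Omega$ is diagonal. By (A.3) and (A.4) all discrepancies in the means are $o(\rho_m)$, which proves (7).

For $m=M$ we need more precision. The difference $e'\tilde P_Me-U$ is a centered quadratic form whose matrix has squared Frobenius norm at most $4hK$. Since $v_M=0$, (8) gives

$$\tilde a_M'\varepsilon=U+O_p(\sqrt{hK}+hB+h\sqrt B)=U+o_p(\min_m\rho_m).$$

Let $\rho(w)=\sum_mw_m\rho_m$. By convexity and (7), $\|a(w)\|^2=O_p(\rho(w))$ and $\|r(w)\|^2=o_p(\rho(w))$. Hence $\|\tilde a(w)\|^2=L(w)+o_p(\rho(w))$. Substitution in (6) yields, uniformly on $\mathcal H$,

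$$\Lambda_M(w)=\sum_mw_m\hat V_m-L(w)-U+o_p(\rho(w)). \tag{9}$$

Since $\sum_mw_m\|a_m\|^2=L(w)+S(w)$, (7) also gives

$$(1+o_p(1))\rho(\hat w)=L(\hat w)+\hat S+\hat V+\sqrt K .$$

By (1) and (9), $L(\hat w)\le\hat V+O_p(\sqrt K)+o_p(\rho(\hat w))$. It follows that $\rho(\hat w)=O_p(\hat V+\hat S+\sqrt K)$, and (9) becomes (3).

The diagonal part of $U$ has variance $O(hK)$. Its off-diagonal part has variance $\tau^2+O(hK)$ and a matrix of bounded norm. So $U/\tau\to_dN(0,1)$ by (F3).

Lemma 2 with $t_n=\min_m\rho_m\le\rho(\hat w)$ gives $\hat\tau=\tau+o_p(\hat V+\hat S+\sqrt K)$. By (1) and (3), the event $L(\hat w)>\hat r^2$ therefore implies

$$-U>z_{1-\alpha}\tau+(\delta-o_p(1))(\hat V+\hat S)-o_p(\sqrt K).$$

The probability of this event has upper limit at most $\alpha$. If $B=o(\min_m\rho_m)$, adding $B$ to $L(\hat w)$ changes only the remainder. □

**Proof of Proposition 2.** We have $\|Pe\|^2=K+o_p(K)$, $\theta'e=o_p(K)$ and, by (7), $\hat V_2=K+o_p(K)$. Up to terms $o_p(K)$,

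$$L=K\{(1-\gamma)^2\psi+\gamma^2\},\qquad \hat V=K\gamma,\qquad \hat S=K\gamma(1-\gamma)(1+\psi).$$

This proves the first claim.

Let $\psi<1$. Since $K/n\le h\to0$, the likelihood ratio statistic $n\log(\|y\|^2/\|\hat e\|^2)$ equals $(1+\psi)K+o_p(K)$, while the AIC and BIC penalties are at least $2K$. By (7), the cross-validation criterion of model 2 exceeds that of model 1 by $(1-\psi)K+o_p(K)$. Each listed rule thus has $\gamma\to_p0$. By Lemma 2, $\hat r^2=o_p(K)$, whereas $L=\psi K+o_p(K)$. □

For nested models we need remainders that do not involve the between-model variance. Define

$$T(w)=R(w)+V(w)+\sqrt K,\qquad T_0=\xi+\sqrt K\le T(w).$$

**Lemma 3.** *Under the conditions of Theorem 2, $\max_m|U_m|=O_p(\sqrt K)$ and $\hat V_m=V_m+o_p(V_m+T_0)$ uniformly in $m$. Uniformly in $w,\bar w\in\mathcal H$,*

$$a(w)'a(\bar w)=w'\Gamma\bar w+o_p(T(w)+T(\bar w)), \tag{10}$$

$$\mathrm{CV}(w)=\|\varepsilon\|^2+R(w)+o_p(T(w)). \tag{11}$$

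*Uniformly over pairs $(l,w)$ with $\|v_l\|^2\le4T(w)$, which we call admissible,*

$$\Lambda_l(w)=(\Gamma w)_l-R(w)-U_l+o_p(T(w)). \tag{12}$$

**Proof.** Write $T$ for $T(w)$. Note that $M\le K+1$, $V_m\asymp k_m$ and $hK=o(\sqrt K)$.

*Quadratic terms.* By (F1), $\mathbb E(U_l-U_m)^4\le C(k_l-k_m)^2$, so (F4) gives the first claim. The $k_m$ are distinct integers, so $\sum_m(V_m+\sqrt K)^{-2}\to0$. Lemma 1 therefore applies with $N=2$ and with either $V_m+\sqrt K$ or $V_m+T_0$ as the scale. With the mean computed for (7), it gives the claim about $\hat V_m$. It also gives, uniformly in $m$,

$$U_m=o_p(V_m+\sqrt K),\qquad h^{-1}\|G_m(I-P_m)e\|^2=O_p(V_m+\sqrt K). \tag{13}$$

*Linear terms.* Let $J=\lceil\log_2(2+\|\theta\|)\rceil$. By (A.6), $J=o(\sqrt K)$ and $hJ\to0$. For $0\le q\le J$ put

$$Y_q=2^{-q}\max\{|\zeta_m|:\|v_m\|\le2^q\}.$$

We have $\zeta_M=0$ and $\mathbb E(\zeta_m-\zeta_l)^4\le C(\|v_m\|^2-\|v_l\|^2)^2$. Applying (F4) in reverse order gives $\mathbb EY_q^2\le C$. Hence $Y^2=\sum_qY_q^2=o_p(\sqrt K)$.

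Assign each model to the least $q\ge0$ with $\|v_m\|\le2^q$, and let $p_q$ be the total weight assigned to $q$. Since $v_m'v_l=\min(\|v_m\|^2,\|v_l\|^2)$,

$$\sum_q4^qp_q^2\le1+4\|v(w)\|^2\le4T.$$

The Cauchy–Schwarz inequality now gives

$$\sum_mw_m|\zeta_m|\le2Y\sqrt T=o_p(T),\qquad \sum_mw_m\|v_m\|\le2\sqrt{(J+1)T}. \tag{14}$$

For admissible pairs, $|\zeta_l|\le(1+2\|v_l\|)Y=o_p(T)$. Together with (5) and (13), these bounds prove (10). They also show that $a_l'a(w)=(\Gamma w)_l+o_p(T)$ for admissible pairs.

*Jackknife corrections.* We have $\|r_m\|\le\|G_m(I-P_m)e\|+2h(\sqrt B+\|v_m\|)$. By (13) and (14), $\|r(w)\|^2=O_p(hT)$. For admissible pairs,

$$\|r_l\|^2=O_p(hK+h^2B+h^2T)=o_p(T),\qquad \|a_l\|^2=O_p(K+T).$$

Since $\|a(w)\|^2=O_p(T)$ and $(K+T)hT=o(T^2)$, it follows that

$$\|\tilde a(w)\|^2=R(w)+o_p(T),\qquad \tilde a_l'\tilde a(w)=(\Gamma w)_l+o_p(T). \tag{15}$$

Finally consider (8). By (F1), $\mathbb E(e'\tilde P_me-U_m)^4\le C(hK)^2$. A union bound and $h^2K\to0$ give $\max_m|e'\tilde P_me-U_m|=o_p(\sqrt K)$. The last term of (8) has standard deviation at most $Ch(\sqrt B+\|v_m\|)$. By Chebyshev's inequality and a union bound, the last two terms of (8) are uniformly

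$$O_p\{h(\sqrt B+\sqrt K)(\sqrt B+\|v_m\|)\}.$$

Here $h(B+K)=o(T)$ and $hJ\to0$. The expression is therefore $o_p(T)$ after averaging with weights $w$, by (14), and also at $m=l$ for an admissible pair. Thus

$$\tilde a(w)'\varepsilon=o_p(T),\qquad \tilde a_l'\varepsilon=U_l+o_p(T).$$

Combining these with (15) and (6) proves (11) and (12). □

**Proof of Theorem 2.** Let $\hat l$ be the largest index with positive weight in $\hat w$. By (5), $\|v_{\hat l}\|^2\le R(\hat w)$, so $(\hat l,\hat w)$ is admissible, and $(\Gamma\hat w)_{\hat l}=\|v_{\hat l}\|^2+V(\hat w)$. The equality in (1), with (12), gives

$$V(\hat w)=R(\hat w)-\|v_{\hat l}\|^2+U_{\hat l}+o_p(T(\hat w)). \tag{16}$$

Hence $T(\hat w)\le2R(\hat w)+O_p(\sqrt K)+o_p(T(\hat w))$.

By Proposition 1, $T(w^*)=2\xi+\sqrt K$. So $\mathrm{CV}(\hat w)\le\mathrm{CV}(w^*)$ and (11) give $R(\hat w)\le\xi+o_p(T(\hat w)+T_0)$. It follows that

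$$T(\hat w)=O_p(T_0),\qquad R(\hat w)=\xi+o_p(T_0).$$

By Lemma 3, $L(\hat w)=\xi+o_p(T_0)$ and $\hat V=V(\hat w)+o_p(T_0)$.

The pair $(M,\hat w)$ is admissible and $(\Gamma\hat w)_M=V(\hat w)$. The inequality in (1) gives

$$\hat V\ge\xi+U_M+o_p(T_0). \tag{17}$$

Together, (16) and (17) prove the expansion of $\hat V$.

With $d=\hat w-w^*$, the first-order conditions for $w^*$ give $d'\Gamma w^*\ge0$. Therefore

$$d'\Gamma d\le R(\hat w)-\xi=o_p(T_0), \tag{18}$$

and (10) gives $\|\hat\mu(\hat w)-\hat\mu(w^*)\|^2=o_p(T_0)$.

Finally, (17) implies $T_0=O_p(\hat V+\sqrt K)$ and $L(\hat w)\le\hat V-U+o_p(\hat V+\sqrt K)$. Lemma 2 gives $\hat\tau=\tau+o_p(T_0)$. Coverage follows as in Theorem 1, and the radius follows from the expansions of $\hat V$ and $\hat\tau$. □

**Proof of Theorem 3.** We may pass to subsequences along which $\xi/\tau\to\lambda\in[0,\infty]$. If $\lambda=\infty$, Theorem 2 gives $\Pr\{L(\hat w)>c\hat V\}\to0$ for every $c>1$. Assume then that $\lambda<\infty$, so $T_0=O(\sqrt K)$.

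Let $l=l_n$ be nonrandom with $k_l/K$ bounded away from zero. The total weight on models larger than $l$ is at most $V(\hat w)/V_l=o_p(1)$. By (5),

$$R(\hat w)\ge\Big(\sum_{m\le l}\hat w_m\Big)^2\|v_l\|^2,$$

so $\|v_l\|^2\le R(\hat w)+o_p(\sqrt K)$. The pair $(l,\hat w)$ is thus admissible with probability tending to one. Also $(\Gamma\hat w)_l\le\|v_l\|^2+V(\hat w)$. Hence (1) and (12) give

$$\hat V\ge U_l+o_p(\sqrt K). \tag{19}$$

For $l\le m$,

$$\operatorname{cov}(U_l,U_m)=2\|P_l\Omega P_l\|_F^2+2\|P_l\Omega(P_m-P_l)\|_F^2+O(hK), \tag{20}$$

and the sum of the first two terms lies between $k_l/C$ and $Ck_l$. Any fixed number of the variables $U_l/\tau$ are jointly asymptotically normal along subsequences on which their covariances converge. Indeed, their diagonal parts are negligible, and a linear combination of their off-diagonal parts either has vanishing variance or satisfies (F3).

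*First claim.* Fix an integer $D$ and $\eta\in(0,1)$. By (A.7) we can choose $l_j$ with $k_{l_j}/K\to\eta^j$ for $j=1,\dots,D$. By (17) and (19), the event $L(\hat w)>c\hat V$ implies

$$\max_jU_{l_j}\le|U_M|/(c-1)+o_p(\sqrt K).$$

By (20), the standardized limits $Z_j$ of the $U_{l_j}$ have correlations between $0$ and $C\sqrt\eta$. The upper limit of the probability is therefore at most

$$\Pr(|Z|>\sqrt c)+\Pr\{\max_jZ_j\le C\eta^{-D/2}\sqrt c/(c-1)\}.$$

For large $c$ the second term is at most $\Pr(\max_jZ_j\le1)$, which tends to $\Phi(1)^D$ as $\eta\to0$, uniformly over such correlations. Choosing $D$, then $\eta$, then $c$ makes the bound arbitrarily small. These choices do not depend on the subsequence.

*Upper bound in (4).* The numbers $2\|P_m\Omega P_m\|_F^2/\tau^2$ increase from $0$ to $1$ in steps of at most $C(k_m-k_{m-1})/K=o(1)$. Choose $l_j$ so that they tend to $j/D$, with $l_D=M$. By (20) and (A.8), $(U_{l_j}/\tau)_j\to_d(W(j/D))_j$, where $W$ is standard Brownian motion.

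Put $t=\lambda/c$. By (17) and (19), the event $L(\hat w)>c\hat V$ implies

$$\max_jU_{l_j}/\tau\le t+o_p(1),\qquad U_M/\tau\le-(c-1)t+o_p(1).$$

Let $n\to\infty$, and then let $D\to\infty$ through powers of two. By the reflection principle, the upper limit of the probability is at most

$$\Pr\Big\{\max_{s\le1}W(s)\le t,\ W(1)\le-(c-1)t\Big\}=\Phi((c+1)t)-\Phi((c-1)t). \tag{21}$$

*Attainment.* Let $t>0$ maximize (21). Take $\mu$ in the range of $P_M-P_{M-1}$ with $\|\mu\|^2=ct\tau$, where $\tau=\sqrt{2K}$. Then $v_m=\mu$ for $m<M$. Since $R(w)\ge(1-w_M)^2\|\mu\|^2+w_M^2K$ and $R_1=\|\mu\|^2+1$, we have $\xi/\tau\to ct$. By (16),

$$\hat V\le\max\{\max_mU_m,\ ct\tau+U_M\}+o_p(\sqrt K).$$

Here $U_m$ is a random walk with centered $\chi_1^2$ steps. Donsker's theorem shows that the lower limit of $\Pr\{L(\hat w)>c\hat V\}$ is at least (21). □

**Proof of Theorem 4.** (a) Let $g=\sqrt nX(X'X)^{-1}x_0$. This vector is Gaussian, and its covariance lies between $(1-o(1))P$ and $(1+o(1))P$. Given $y$, the variable $\sqrt n\,x_0'(\hat\beta-\beta)=g'a(\hat w)$ is centered normal with variance $(1+o(1))L(\hat w)$.

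Also $n\sum_m\hat w_m\mathrm{se}_m^2(x_0)=g'\Psi g$, where $\Psi=\sum_m\hat w_mP_m\hat\Omega P_m$. We have $\operatorname{tr}\Psi=\hat V$, and $\|\Psi\|\le\|P\hat\Omega P\|=o_p(\xi)$ by Lemma 2. Thus $g'\Psi g$ has conditional mean $(1+o(1))\hat V$ and conditional variance at most $C\|\Psi\|\hat V=o_p(\hat V^2)$. The claim follows from $L(\hat w)/\hat V\to_p1$.

(b) Chebyshev's inequality gives $\hat\kappa\le\{\hat V/(n\alpha)\}^{1/2}$. Since $\|\hat s\|^2\le\hat V$, the bound on length follows.

Let $A=P(w^*)$, $v=v(w^*)$ and $s_i^2=(A\Omega A)_{ii}$, so that $\xi=\|v\|^2+\|s\|^2$. From $A=AP$ and the Cauchy–Schwarz inequality,

$$A_{ij}^2\le h(A^2)_{ii}\le Chs_i^2. \tag{22}$$

We first show that $\|\hat s-s\|^2=o_p(\xi)$. Put $\bar s_i^2=\sum_jA_{ij}^2\hat e_j^2$ and $\check s_i^2=\sum_jA_{ij}^2e_j^2$. By the triangle inequality in each row, Lemma 3 and (18),

$$\|\hat s-\bar s\|^2\le\sum_{l,m}d_ld_m\hat V_{l\wedge m}\le d'\Gamma d+o_p(\xi)=o_p(\xi).$$

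In the same way,

$$\mathbb E\|\bar s-\check s\|^2\le\sum_j(A^2)_{jj}\,\mathbb E(\hat e_j-e_j)^2\le hB+Ch\xi=o(\xi).$$

If $s_i>0$, then (22) gives $\mathbb E(\check s_i-s_i)^2\le C\sum_jA_{ij}^4/s_i^2\le Chs_i^2$. If $s_i=0$, then $\check s_i=0$. This proves $\|\hat s-s\|^2=o_p(\xi)$.

Theorem 2 now gives $\hat b^2=\|v\|^2+o_p(\xi)$. Rescaling $v$ if necessary, we obtain a vector $b$ with $\|b\|\le\hat b$ and $\|b-v\|^2=o_p(\xi)$.

Let $\eta=(\delta/3)\sqrt{\xi/n}$. The quantities $|v_i+s_iZ|-zs_i$ and $|b_i+\hat s_iZ|-z\hat s_i$ differ by at most $|v_i-b_i|+|s_i-\hat s_i|(|Z|+z)$. Markov's inequality therefore gives

$$F(\hat\kappa+\eta;v,s)\le F(\hat\kappa;b,\hat s)+o_p(1)\le\alpha+o_p(1).$$

Fix $\alpha'>\alpha$, and let $\kappa^*$ be the smallest $\kappa\ge0$ with $F(\kappa;v,s)\le\alpha'$. This number is nonrandom. With probability tending to one, $\hat\kappa+\eta\ge\kappa^*$ and $\delta(\hat V/n)^{1/2}\ge2\eta$. On that event, $\theta_i\notin I_i$ implies at least one of

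$$|(Ae)_i-v_i|>zs_i+\kappa^*,\qquad |\hat\mu_i(\hat w)-\hat\mu_i(w^*)|+z|\hat s_i-s_i|>\eta .$$

By (22) and the Berry–Esseen theorem, the first event has average probability at most $\alpha'+C\sqrt h$. By Theorem 2 and Markov's inequality, the second occurs for a fraction $o_p(1)$ of the indices, and the expectation of this bounded fraction tends to zero. Letting $\alpha'\downarrow\alpha$ proves the coverage claim. If $B=o(\xi)$, add $|u_i|$ to the left side of the second inequality to obtain the result for $\mu_i$. □
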